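# Average Regression Surface for Data on a Cycle

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider an additive regression with two univariate components, each having $\beta\ge2$ bounded derivatives. The covariates form a strongly mixing or quasi-periodic series. They lie on, or in a band of known width around, a known smooth closed curve of positive curvature. For pointwise estimation of a component up to a constant, a signed average of the regression surface attains the minimax rate, uniformly in the width of the band. The hardest case is width zero, where the covariates have no joint density. There the rate is governed by the circle map that follows a vertical chord and then a horizontal one. If this map has periodic points, all hyperbolic, or has a badly approximable rotation number, the minimax risk is the oracle rate $n^{-\beta/(2\beta+1)}$ times $(\log n)^{(\beta+1)/(2\beta+1)}$. For every Diophantine rotation number, and for every irrational one on an ellipse, a continued fraction formula gives the exact order of the risk. Degenerate periodic points of finite multiplicity give explicit slower powers of $n$. Curves with a Liouville rotation number and no smooth linearization are not classified.

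**Keywords:** Additive models; α-mixing; Circle diffeomorphisms; Concurvity; Minimax rates; Oracle property; Small divisors.

## 1. Introduction

Let $\{Y_t,X_t,Z_t\}$ be a stationary series of real variables satisfying

$$Y_t=f(X_t)+g(Z_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_t,Z_t)=0, \tag{1.1}$$

where $f$ and $g$ have $\beta$ bounded derivatives. If $g$ were known, $f$ could be estimated at the rate $n^{-\beta/(2\beta+1)}$. A central question about additive models is whether this oracle rate survives when $g$ is unknown. Cai and Fan (2000) answered it positively for α-mixing data, extending Fan, Härdle and Mammen (1998). They estimate the surface $f(x)+g(z)$ and average it over $z$. Their method needs a joint density that is bounded away from zero on a product set.

Dependence between the covariates can destroy this condition. We study covariates that concentrate around a closed curve $\Gamma$. Three situations lead to such designs.

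a) Many nonlinear time series have a limit cycle as their deterministic skeleton (Tong (1990)). Two lags of such a series trace a thin ring. Two lags of a pure harmonic lie exactly on an ellipse.

b) Two different covariates may be driven by one phase, such as the position in a seasonal cycle. They then trace a loop, even if the phase itself is a mixing process.

c) Buja, Hastie and Tibshirani (1989) use the term concurvity for an exact or approximate relation $f(X)+g(Z)=0$ between nonconstant components. On the graph of a smooth function there are always exact relations. A closed convex curve is the next simplest case, and on it the components can be identified although the design is one-dimensional.

The established theory does not reach these designs. Stone (1985), Mammen, Linton and Nielsen (1999), Horowitz, Klemelä and Mammen (2006), Wang and Yang (2007), and Jirak, Meister and Rohde (2026) work with design densities. Wahl (2014) and van de Geer and Muro (2014) assume a positive angle between the two component spaces. That angle is zero on every curve classified below (Remark 3).

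Our purpose is to find what replaces the oracle property. We take $\beta\ge2$ to be an integer, the loss to be pointwise, and $\Gamma$ to be a known *oval*, that is, a $C^\infty$ simple closed curve of positive curvature. The answer depends on the map $T$ that moves a point of $\Gamma$ along its vertical chord and then along a horizontal chord. Suppose that $T$ has periodic points, all hyperbolic, or has a badly approximable rotation number. Then the minimax rate on $\Gamma$ is

$$r_n=n^{-\beta/(2\beta+1)}(\log n)^{(\beta+1)/(2\beta+1)}. \tag{1.2}$$

In these cases the complete loss of the joint density costs only a power of $\log n$, and that cost is unavoidable. Resonances of $T$ cost powers of $n$, which we determine. The upper bounds hold uniformly for designs spread over a band around $\Gamma$.

The map $T$ is classical. John (1941) used it to study the Dirichlet problem for the wave equation, whose uniqueness question is the identification question for (1.1). For its small divisors see Arnold (1961), for conditional stability under Diophantine assumptions see Papi Frosali (1979), and for the hyperbolic case see Dyatlov, Wang and Zworski (2025). Alternating sums along chords go back to Diliberto and Straus (1951). The closest statistical work we know is Johnstone and Raimondo (2004), where continued fractions govern boxcar deconvolution. Our reduction of the risk to a modulus of continuity follows Donoho (1994). The main new step is the evaluation of that modulus, with matching bounds.

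Section 2 describes the estimator and Section 3 states the results. Section 4 applies them to lagged harmonics and to nearly circular designs. The assumptions and proofs are in Section 5, and the lemmas are proved in the Appendix.

## 2. Average of Regression Surface along a Cycle

Write $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|_{\mathbb T}$ be the distance from $t$ to the nearest integer. "Smooth" means $C^\infty$. Let $\gamma(\theta)=(x(\theta),z(\theta))$, $\theta\in\mathbb T$, be a regular smooth parametrization of a simple closed curve $\Gamma$. Let $\mathbf n(\theta)$ be its unit normal and $I=x(\mathbb T)$. The design is

$$(X_t,Z_t)=\gamma(\Theta_t)+\sigma\,\Xi_t\,\mathbf n(\Theta_t),\qquad V_t=(\Theta_t,\Xi_t)\in\mathcal C=\mathbb T\times[-1,1]. \tag{2.1}$$

The width $\sigma\in[0,\sigma_0]$ is known, and $\sigma_0$ is a small constant depending on $\Gamma$. If $\sigma>0$, the covariates determine $V_t$. If $\sigma=0$, the statistician draws the $\Xi_t$ independently from the uniform law.

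Let $m_\sigma(\theta,\xi)$ be the value of $f(x)+g(z)$ at $\gamma(\theta)+\sigma\xi\mathbf n(\theta)$. Integrals over $\mathcal C$ and $\mathbb T$ are taken with respect to the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. On the curve we put

$$u=f\circ x,\qquad w=g\circ z,\qquad M=u+w.$$

When $\Gamma$ is an oval, let $\iota_1(\theta)$ and $\iota_2(\theta)$ be the other ends of the vertical and horizontal chords through $\gamma(\theta)$. These are smooth involutions with $x\circ\iota_1=x$ and $z\circ\iota_2=z$. Their fixed points are the four points with a vertical or horizontal tangent, which we call *turning points*. Set $T=\iota_2\circ\iota_1$. Since $u\circ\iota_1=u$ and $w\circ\iota_2=w$,

$$u\circ T-u=M\circ T-M\circ\iota_1. \tag{2.2}$$

Summing (2.2) along an orbit expresses an increment of $f$ as an alternating sum of values of the surface. This suggests averaging the surface with a signed weight.

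We first estimate the surface by a piecewise linear fit. Split $\mathcal C$ by an $\ell\times\ell$ grid into congruent rectangles $Q$, where $\ell=\lceil n^{1/4}\rceil$. Let $\varphi_Q$ be a vector of three orthonormal functions that are affine on $Q$ and zero elsewhere. Put

$$\widehat G_Q=\frac1n\sum_{t=1}^n\varphi_Q(V_t)\varphi_Q(V_t)^\top,\qquad \widehat m=\sum_Q\varphi_Q^\top H_Q\,\frac1n\sum_{t=1}^n\varphi_Q(V_t)Y_t. \tag{2.3}$$

Here $H_Q=\widehat G_Q^{-1}$ if the least eigenvalue of $\widehat G_Q$ is at least $1/(2B)$, and $H_Q=0$ otherwise. The constant $B$ is that of the assumptions in Section 5.

Let $\mathcal H$ be the class of functions on $\mathbb R$ whose weak derivatives of orders $0,\dots,\beta$ are bounded by one. As $f$ can be identified only up to a constant, we estimate $f(x_1)-f(x_2)$ for $x_1,x_2\in I$. For $W\in L^2(\mathcal C)$ define

$$\operatorname{bias}(W)=\sup_{f,g\in\mathcal H}\Big|f(x_1)-f(x_2)-\int Wm_\sigma\Big|.$$

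Choose a nonrandom $W$ that minimizes $\operatorname{bias}(W)+n^{-1/2}\|W\|$ within a factor of two. The average surface estimator is

$$\widehat\Delta(x_1,x_2)=\int W\,\widehat m. \tag{2.4}$$

## 3. Main Results

Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined by $\{V_t,\varepsilon_t\}_{t\le0}$ and $A'$ determined by $\{V_t,\varepsilon_t\}_{t\ge k}$. Assumptions **(1)**–**(4)** of Section 5 require that $f,g\in\mathcal H$, that $V_t$ have a density bounded above and below, and that the errors have more than two moments. They also require either α-mixing with bounded pair densities, or a quasi-periodic phase with martingale difference errors. Define

$$R_n(\sigma)=\inf_{\widetilde\Delta}\ \sup_{x_1,x_2\in I}\ \sup_P\ E\big|\widetilde\Delta(x_1,x_2)-\{f(x_1)-f(x_2)\}\big|,$$

where $\widetilde\Delta$ ranges over all estimators and $P$ over the laws satisfying these assumptions. Define also

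$$\Omega_\sigma(\delta)=\sup\{\operatorname{osc}_If:\ f,g\in\mathcal H,\ \|m_\sigma\|\le\delta\},$$

where $\operatorname{osc}$ is the maximum minus the minimum.

The positive constants $c,C$, and those implicit in $\asymp$, may depend on $\Gamma$, $\beta$ and the constants in the assumptions. They do not depend on $n$ or $\sigma$. All statements are for large $n$.

**Theorem 1** Let $\Gamma$ be a smooth simple closed curve. Under Assumptions **(1)**–**(4)**, uniformly in $0\le\sigma\le\sigma_0$,

$$R_n(\sigma)\asymp\Omega_\sigma(n^{-1/2}),$$

and the estimator (2.4) attains this rate. Moreover, $R_n(\sigma)\le CR_n(0)$ for all $\sigma\le\sigma_0$, and $R_n(\sigma)\asymp R_n(0)$ for $\sigma\le n^{-1/2}$.

Thus $R_n=R_n(0)$ is, up to constants, the worst risk over all widths. From now on $\Gamma$ is an oval and $\omega$ is the rotation number of $T$.

Suppose first that $\omega=[0;a_1,a_2,\dots]$ is irrational. Let $q_0=1$, $q_1=a_1$ and $q_{k+1}=a_{k+1}q_k+q_{k-1}$, and put

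$$\tau=\limsup_{k\to\infty}\frac{\log q_{k+1}}{\log q_k}\in[1,\infty].$$

The number $\omega$ is Diophantine if $\tau<\infty$ and Liouville otherwise. It is badly approximable if the $a_k$ are bounded. By Herman (1979) and Yoccoz (1984), a smooth orientation-preserving circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation. On an ellipse, $T$ is a rotation in the usual angular parameter, whatever $\omega$ is.

**Theorem 2** Let Assumptions **(1)**–**(4)** hold. Let $\Gamma$ be an oval with irrational $\omega$, and suppose that $T$ is smoothly conjugate to a rotation. This is automatic if $\tau<\infty$ or $\Gamma$ is an ellipse. Then

$$R_n\asymp\min_{k\ge0}\left\{q_k^{-2\beta}+\frac{q_k}{\sqrt n}+n^{-\frac{\beta}{2\beta+1}}\Big(\sum_{j=1}^ka_j^{\frac{\beta}{\beta+1}}\Big)^{\frac{\beta+1}{2\beta+1}}\right\}. \tag{3.1}$$

In particular, with $r_n$ as in (1.2):

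(i) $R_n\ge cr_n$, and $R_n\asymp r_n$ if $\omega$ is badly approximable.

(ii) $R_n\le Cn^{-\beta/(2\beta+1)}\log^2n$ if $\omega$ lies outside a set of Lebesgue measure zero.

(iii) $\displaystyle\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac{\beta}{2\beta+\tau}$.

Suppose next that $\omega$ is rational, with denominator $q$ in lowest terms. Then $S=T^q$ has fixed points. The multiplicity $\mu_p\in\{1,2,\dots,\infty\}$ of a fixed point $p$ is the order of the zero of $S(\theta)-\theta$ at $p$. The point is hyperbolic if $\mu_p=1$. Put

$$D_p=\begin{cases}\mu_p-\tfrac12&\text{if the }T\text{-orbit of }p\text{ contains a turning point},\\ 2\mu_p-1&\text{otherwise},\end{cases}\qquad D=\sup_pD_p.$$

Since $\iota_i\circ S\circ\iota_i=S^{-1}$, a periodic turning point has $S'=1$. Hence $D_p=1$ at hyperbolic points and $D_p\ge3/2$ at all others. If all multiplicities are finite, the fixed points are isolated, so they are finite in number and $D<\infty$.

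**Theorem 3** Let Assumptions **(1)**–**(4)** hold and let $\Gamma$ be an oval with rational $\omega$.

(i) If $D=1$, then $R_n\asymp r_n$.

(ii) If $1<D<\infty$, then $R_n\asymp n^{-\beta/(2\beta+D)}$.

(iii) If $D=\infty$, then $n^aR_n\to\infty$ for every $a>0$. If moreover $S$ is the identity, then $R_n(\sigma)\ge c\min\{1,(\sigma\sqrt n)^{-1}\}$ for all $\sigma\le\sigma_0$.

**Remark 1.** The numbers $\tau$ and $D$ occupy the place of the dimension in the usual nonparametric rate. Every value $\tau\ge1$ occurs on some ellipse. A component can therefore be identified and yet be harder to estimate than an unrestricted function of two variables under a regular design.

**Remark 2.** For a rotation, (2.2) can be solved by Fourier series. With badly approximable $\omega$, truncating the series gives only the bound $n^{-\beta/(2\beta+2)}$. The improvement to $r_n$ comes from the turning points. A short arc near a vertical tangent projects to a much shorter interval, so fine oscillations of $u$ must be small there. The proof transports each frequency band toward a turning point, for a number of steps that depends on the band.

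**Remark 3.** A positive angle between the component spaces would give $\|u-\int u\|\le C\|M\|$, and hence the oracle rate, by Lemma 2 below. Theorems 2 and 3 exclude this. The only ovals they omit are those with Liouville $\omega$ and no smooth conjugacy. For these, and for nonconvex curves, Theorem 1 holds but we do not evaluate the modulus. We do not treat unknown $\Gamma$ or limit distributions.

## 4. An Application to Additive Models with Cyclic Inputs

Consider the distributed lag model

$$Y_t=f(X_t)+g(X_{t-1})+\varepsilon_t,\qquad X_t=\cos2\pi(\Theta_0+t\varpi), \tag{4.1}$$

with $0<\varpi<1/2$, a uniform phase $\Theta_0$, and independent standard normal errors. The design lies on the ellipse $x=\cos2\pi\theta$, $z=\cos2\pi(\theta-\varpi)$. Here $\iota_1(\theta)=-\theta$ and $\iota_2(\theta)=2\varpi-\theta$, so $\omega=2\varpi$.

Assumption **(4)**(b) holds, with a suitable $B$, for almost every $\varpi$ and for every quadratic irrational (Kuipers and Niederreiter (1974), Chapter 2). The lower bound of Theorem 1 is proved for each design process separately. For these frequencies, (3.1) is therefore the minimax rate in (4.1). For a quadratic irrational frequency and $\beta=2$, it equals $n^{-2/5}(\log n)^{3/5}$.

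The rational cases already occur near a circle. For small $\eta\ne0$ and a polynomial $P$, let $\Gamma$ be the oval near the unit circle given by

$$x^2+z^2+\eta\,xz\,P(x^2)=1. \tag{4.2}$$

Follow four chords from $(x,z)$ to its image $(\tilde x,\tilde z)$ under $T^2$. The alternating sum of (4.2) at the four new points gives $x^2-\tilde x^2=4\eta xzP(x^2)+O(\eta^2)$. The map $T$ is jointly smooth in $\eta$ and the polar angle. In that angle it follows that, with all derivatives,

$$(T^2-\mathrm{id})/\eta\to2P(x^2)\qquad\text{as }\eta\to0. \tag{4.3}$$

If $P(s)=(s-1/2)^\mu$, the curve has contact of order $\mu$ with the circle at $(\pm2^{-1/2},\pm2^{-1/2})$. So these points are fixed by $T^2$ with multiplicity at least $\mu$. By (4.3) and Rolle's theorem, the multiplicity is exactly $\mu$ and there are no other fixed points. If $P(s)=s$, the turning points $(0,\pm1)$ are fixed by $T^2$, and the same argument gives multiplicity two. For $\beta=2$, Theorem 3 yields the following rates.

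| Design | $D$ | Order of $R_n$ |
|---|---|---|
| $P(s)=s-1/2$ | $1$ | $n^{-2/5}(\log n)^{3/5}$ |
| $P(s)=s$ | $3/2$ | $n^{-4/11}$ |
| $P(s)=(s-1/2)^2$ | $3$ | $n^{-2/7}$ |
| the circle | $\infty$ | $1$ |

In a band around the circle, the oracle rate $n^{-2/5}$ requires a width of at least $cn^{-1/10}$. Around the first curve in the table, that rate is attained up to $(\log n)^{3/5}$ at every width $\sigma\le\sigma_0$.

## 5. Conditions and Proofs

Fix $r>2$, and fix $B$ large enough to admit independent uniform $V_t$ with independent standard normal errors.

**Assumptions:**

**(1)** Relations (1.1) and (2.1) hold with $f,g\in\mathcal H$, where $\beta\ge2$ is an integer.

**(2)** The process $\{V_t,\varepsilon_t\}$ is stationary, and the density of $V_t$ lies between $1/B$ and $B$.

**(3)** $E(\varepsilon_t\mid V_t)=0$ and $E(|\varepsilon_t|^r\mid V_t)\le B$.

**(4)** One of the following holds.

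(a) We have $\sum_k\alpha(k)^{(r-2)/(2r-2)}\le B$. For $k\ge B$, the pair $(V_0,V_k)$ has a density bounded by $B$, and $E(|\varepsilon_0\varepsilon_k|\mid V_0,V_k)\le B$.

(b) We have $\Theta_t=\Theta_0+t\varpi$, where $\varpi,2\varpi,\dots,n\varpi$ have discrepancy at most $Bn^{-1/2}$ modulo one. The variables $\Theta_0$ and $\Xi_t$ are independent and uniform. The error $\varepsilon_t$ has mean zero given $\{V_s\}_{s\le t}$ and $\{\varepsilon_s\}_{s<t}$.

**Remark 4.** The series in (a) converges if $\alpha(k)=O(k^{-a})$ with $a>2+2/(r-2)$. This is the exponent that Cai and Fan (2000) use for their covariance bound. The design density is unknown and need not be continuous.

### Proof of Theorem 1

Rescaling $(f,g)$ shows that

$$\Omega_\sigma(\delta)\le\Omega_\sigma(A\delta)\le A\,\Omega_\sigma(\delta),\qquad A\ge1. \tag{5.1}$$

The dependence of the data enters only through the next lemma.

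**Lemma 1** For every nonrandom $W\in L^2(\mathcal C)$, we have $E|\int W(\widehat m-m_\sigma)|\le Cn^{-1/2}\|W\|$.

Put $\delta=n^{-1/2}$. By Lemma 1, the risk of (2.4) is at most $C\inf_W\{\operatorname{bias}(W)+\delta\|W\|\}$. This infimum equals

$$\inf_W\ \sup_{f,g\in\mathcal H,\ \|\psi\|\le\delta}\Big\{f(x_1)-f(x_2)-\int W(m_\sigma-\psi)\Big\}.$$

The supremum is over a convex set, which is compact for locally uniform convergence of $f,g$ and weak convergence of $\psi$. The expression is continuous and affine in each of the two arguments. By the minimax theorem of Sion (1958), the infimum and supremum may be exchanged. The inner infimum is then $-\infty$ unless $m_\sigma=\psi$, so the value is at most $\Omega_\sigma(\delta)$.

For the lower bound, take any admissible design process and independent standard normal errors. If $\|m_\sigma\|\le\delta$, the Kullback–Leibler divergence between the samples generated by $(f,g)$ and by $(0,0)$ is at most $B/2$. Le Cam's two-point bound gives a risk of at least $c|f(x_1)-f(x_2)|$. Hence $R_n(\sigma)\ge c\,\Omega_\sigma(\delta)$.

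It remains to compare widths. Since $|m_\sigma-m_0|\le2\sigma$, we have $\Omega_0(\delta)\le\Omega_\sigma(\delta+2\sigma)$, which is at most $3\Omega_\sigma(\delta)$ for $\sigma\le\delta$.

Conversely, let $\sigma>0$ and $\|m_\sigma\|\le\delta$, and write $m(x,z)=f(x)+g(z)$. The Lebesgue integral of $m^2$ over the band is at most $C\sigma\delta^2$. A disc of radius $\sigma$ meets $\Gamma$ in length at most $C\sigma$. Fubini's theorem gives

$$\int_{|\mathbf s|\le\sigma}\int_{\mathbb T}m(\gamma(\theta)+\mathbf s)^2\,d\theta\,d\mathbf s\le C\sigma^2\delta^2.$$

So each of the half discs $\{s_1\ge0\}$ and $\{s_1\le0\}$ contains a shift for which the inner integral is at most $C\delta^2$. As $\mathcal H$ is translation invariant, $f$ oscillates by at most $\Omega_0(C\delta)$ on each of the two intervals $I+s_1$. These intervals overlap and cover $I$. By (5.1), $\Omega_\sigma(\delta)\le C\Omega_0(\delta)$. ∎

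### Two tools for the modulus

It remains to evaluate $\Omega=\Omega_0$ for small $\delta$. By (5.1), a smooth reparametrization changes $\Omega$ only by constant factors. Let $d(\theta)$ be the distance from $\theta$ to the set of turning points. The first lemma below serves for upper bounds and the second for lower bounds.

**Lemma 2** Suppose that $|F^{(\beta)}|\le H$ on an interval $J$ of length $b$. Let $J'\subset J$ be an interval of length at least $b/2$. Then, for $0\le i\le\beta$,

$$b^i\sup_J|F^{(i)}|\le C\big(Hb^\beta+b^{-1/2}\|F\|_{L^2(J')}\big).$$

**Lemma 3** Let $U\ge0$ be smooth on $\mathbb T$ and vanish near the turning points. Suppose that

$$|U^{(i)}|\le C_0\,d^{\,2\beta-i}\quad(1\le i\le\beta),\qquad\|U\circ T-U\|\le C_0\delta.$$

Then $\Omega(\delta)\ge c\max U$, where $c$ depends only on $C_0$, $\Gamma$ and $\beta$.

Put $\delta_*=\delta^{2\beta/(2\beta+1)}$. In all upper bounds we fix $f,g\in\mathcal H$ with $\|M\|\le\delta$. Apply (2.2), and Lemma 2 with $b=\delta^{2/(2\beta+1)}$. For each fixed integer $l$ we obtain

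$$\|u\circ T^l-u\|+\|w\circ T^l-w\|\le C\delta,\qquad\sup|M|+\sup|u\circ T^l-u|\le C\delta_*. \tag{5.2}$$

In all lower bounds, $\phi$ is a fixed smooth function supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$. Lemma 3, applied to one bump of width $\delta^{2/(2\beta+1)}$ and height $\delta_*$, gives

$$\Omega(\delta)\ge c\delta_*. \tag{5.3}$$

### Proof of Theorem 2

Reparametrize so that $T\theta=\theta+\omega$. Since $\iota_1\circ T=T^{-1}\circ\iota_1$, the continuous function $\iota_1(\theta)+\theta$ is invariant under $T$ and hence constant. After a shift of the origin,

$$\iota_1(\theta)=-\theta,\qquad\iota_2(\theta)=\omega-\theta,\qquad 2d(\theta)=\min\{|2\theta|_{\mathbb T},\,|2\theta-\omega|_{\mathbb T}\}.$$

A smooth even function is a smooth function of the square of its argument (Whitney (1943)). Applying this to $x$ at $0$ and $1/2$ shows that $u(\theta)=F(\cos2\pi\theta)$, where $F$ has bounded derivatives up to order $\beta$ on $[-1,1]$.

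We use the following standard facts on continued fractions. First,

$$|q_j\omega|_{\mathbb T}\le1/q_{j+1},\qquad q_{j+2}\ge2q_j,\qquad a_{j+1}\le q_{j+1}/q_j\le2a_{j+1}.$$

Second, any $q_j$ consecutive points of an orbit are $1/(2q_j)$-separated, and every point of $\mathbb T$ is within $2/q_j$ of one of them. Put

$$\nu=\frac{\beta}{\beta+1},\qquad A_k=\sum_{j=1}^ka_j^\nu,\qquad\Psi_k=\delta q_k+\delta_*A_k^{(\beta+1)/(2\beta+1)}.$$

We must show that $\Omega(\delta)\asymp\min_k(q_k^{-2\beta}+\Psi_k)$. For $h>0$, the bandwidths $h_j=h\,a_{j+1}^{1-\nu}$ satisfy

$$h_j^\beta=h^\beta a_{j+1}^\nu,\qquad\frac{a_{j+1}}{h_j}=\frac{a_{j+1}^\nu}{h},\qquad\frac{h_j^{2\beta+1}}{a_{j+1}}=h^{2\beta+1}a_{j+1}^\nu. \tag{5.4}$$

*Upper bound.* The case $k=0$ is trivial, so let $k\ge1$. Put $v=u\circ T-u$, so that $\|v\|\le C\delta$. Let $0\le\chi\le1$ be smooth and even, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Let $\Pi_K$ multiply the $l$th Fourier coefficient by $\chi(l/K)$. For $K=q_k,2q_k,4q_k,\dots$ put

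$$u_K=(\Pi_{2K}-\Pi_K)u,\qquad v_K=(\Pi_{2K}-\Pi_K)v.$$

Then $u=\Pi_{q_k}u+\sum_Ku_K$ and $\sum_K\|v_K\|^2\le C\delta^2$.

For the low frequencies, the Cauchy–Schwarz inequality and the separation of the points $l\omega$ give

$$\operatorname{osc}\Pi_{q_k}u\le C\|v\|\Big(\sum_{0<l<q_k}|l\omega|_{\mathbb T}^{-2}\Big)^{1/2}\le C\delta q_k. \tag{5.5}$$

For the other frequencies, write $u_K(\theta)=\int_{\mathbb R}\psi(s)\,u(\theta-s/K)\,ds$, where $\psi$ is a fixed Schwartz function. Expand $F$ to degree $\beta-1$ about $\cos2\pi\theta$. The Taylor polynomial gives a trigonometric polynomial of degree less than $\beta$, which is annihilated when $K\ge2\beta$. To bound the remainder, use

$$|\cos2\pi(\theta-t)-\cos2\pi\theta|\le C|t|\,(|\theta|_{\mathbb T}+|t|).$$

It follows that

$$|u_K(\theta)|\le CK^{-\beta}\big(|\theta|_{\mathbb T}+K^{-1}\big)^\beta. \tag{5.6}$$

For $K<2\beta$ this bound is trivial.

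Given $\theta$ and $j\le k$, choose $0\le N<q_j$ with $|\theta+N\omega|_{\mathbb T}\le2/q_j$. Then

$$u_K(\theta)=u_K(\theta+N\omega)-\sum_{l<N}v_K(\theta+l\omega).$$

The large sieve (Montgomery (1978)) states that $\sum_l|P(\theta_l)|^2\le C(K+s^{-1})\|P\|^2$ for $s$-separated points $\theta_l$ and trigonometric polynomials $P$ of degree at most $2K$. Since $q_j\le K$, this and (5.6) give

$$\sup|u_K|\le C(Kq_j)^{-\beta}+C(Kq_j)^{1/2}\|v_K\|\,1\{j\ge1\}. \tag{5.7}$$

The indicator appears because $N=0$ when $j=0$.

Apply (5.7) with $j=j(K)$, the least $j<k$ such that $Kq_j\ge1/h_j$. If there is no such $j$, take $j(K)=k$. The values of $K$ assigned to a given $j$ belong to one geometric sequence. Hence $(Kq_j)^{-\beta}$ sums over them to at most $Ch_j^\beta$ if $j<k$, and to at most $Cq_k^{-2\beta}$ if $j=k$. If $j(K)=j\ge1$, then $Kq_{j-1}<1/h_{j-1}$, so $Kq_j$ sums to at most $Ca_j/h_{j-1}$. By (5.4), (5.5) and the Cauchy–Schwarz inequality,

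$$\operatorname{osc}u\le C\big\{\delta q_k+q_k^{-2\beta}+h^\beta A_k+\delta(A_k/h)^{1/2}\big\}.$$

The choice $h^{2\beta+1}A_k=\delta^2$ gives $\Omega(\delta)\le C(q_k^{-2\beta}+\Psi_k)$.

*Lower bound.* We claim that, uniformly in $k\ge0$,

$$\Omega(\delta)\ge c\min(q_k^{-2\beta},\Psi_{k+1}). \tag{5.8}$$

This suffices. Indeed, for the largest $k$ with $\Psi_k\le q_k^{-2\beta}$, the required minimum is at most $2q_k^{-2\beta}$ and at most $2\Psi_{k+1}$.

Multiplication by $q_k$ sends the turning points to at most four points of $\mathbb T$. Choose $t_0$ at distance at least $1/8$ from all of them. Put

$$U(\theta)=\min(q_k^{-2\beta},\delta q_{k+1})\sum_{l\in\mathbb Z}\phi\big(16(q_k\theta-t_0-l)\big).$$

On its support $d\ge1/(16q_k)$, so $|U^{(i)}|\le Cq_k^{i-2\beta}\le Cd^{\,2\beta-i}$. Also $|U\circ T-U|\le C\delta q_{k+1}|q_k\omega|_{\mathbb T}\le C\delta$. Lemma 3 gives

$$\Omega(\delta)\ge c\min(q_k^{-2\beta},\delta q_{k+1}). \tag{5.9}$$

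For the other part of $\Psi_{k+1}$ we stack bumps of many scales along one orbit. That orbit must approach the turning points slowly. The next lemma supplies it by a classical argument of Khintchine; see Cassels (1957), Chapter V.

**Lemma 4** Let $\kappa=2^{-13}$. There is $\theta_0$ such that $|2\theta_0+l\omega|_{\mathbb T}\ge\kappa/(2q_j)$ for all $j\ge0$ and all integers $l$ with $|l|\le\kappa q_{j+1}/2$.

Now let $h^{2\beta+1}A_{k+1}=\delta^2$, so that

$$\Psi_{k+1}=\delta q_{k+1}+\sum_{j=0}^kh_j^\beta.$$

Put $s_j=h_jq_jq_{j+1}$, and divide the indices $0\le j\le k$ into three groups.

In the first group $q_{j+1}<8/\kappa$. There are boundedly many such indices, with bounded $a_{j+1}$. By (5.3), they contribute at most $Ch^\beta\le C\delta_*\le C\Omega(\delta)$ to the sum.

The second group consists of the remaining indices with $s_j>\kappa/8$. For these, (5.4) gives $h_j^{2\beta}\le\delta^2a_{j+1}/h_j\le C\delta^2q_{j+1}^2$. So they contribute at most $C\delta q_{k+1}$.

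For $j$ in the third group $\mathcal J$, put $N_j=\lfloor\kappa q_{j+1}/8\rfloor\ge1$ and $b_j=h_jq_j\le\kappa/(8q_{j+1})$. Define, on $\mathbb T$,

$$U_j(\theta)=h_j^\beta\sum_{|l|\le N_j}\Big(1-\frac{|l|}{N_j}\Big)\phi\Big(\frac{\theta-\theta_0-l\omega}{b_j}\Big),\qquad U=\sum_{j\in\mathcal J}U_j.$$

The bumps in $U_j$ are disjoint. Since $2N_j+1\le\kappa q_{j+1}/2$, Lemma 4 shows that $d\ge\kappa/(8q_j)\ge b_j$ on their supports. There

$$|U_j^{(i)}|\le Cb_j^{\beta-i}q_j^{-\beta}\le Cd^{\,\beta-i}q_j^{-\beta}.$$

At any point, only indices with $q_j\ge\kappa/(8d)$ contribute. Summing over them gives $|U^{(i)}|\le Cd^{\,2\beta-i}$.

The function $U_j\circ T-U_j$ is bounded by $Ch_j^\beta/q_{j+1}$ and is supported on a set of measure at most $Cs_j$. Put $E_j=h_j^\beta s_j^{1/2}/q_{j+1}$. By (5.4), $\sum_jE_j^2\le\delta^2$. Also $s_j\asymp hq_j^\nu q_{j+1}^{2-\nu}$, so $s_i/s_j\le C2^{-(j-i)/2}$ for $i\le j$. Bounding each inner product on the support of the term with the smaller index, we obtain

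$$\|U\circ T-U\|^2\le C\sum_{i\le j}E_iE_j(s_i/s_j)^{1/2}\le C\delta^2.$$

Lemma 3 now gives $\Omega(\delta)\ge cU(\theta_0)\ge c\sum_{j\in\mathcal J}h_j^\beta$.

The three groups together give $\Psi_{k+1}\le C\Omega(\delta)+C\delta q_{k+1}$. With (5.9) this proves (5.8), and hence (3.1).

*Consequences.* If $q_k\le n^{1/(8\beta)}$, the first term in (3.1) exceeds $r_n$. Otherwise $A_k\ge c\sum_{j\le k}\log(1+a_j)\ge c\log q_k\ge c\log n$. Hence $R_n\ge cr_n$.

Next take the least $k$ with $q_k\ge n^{1/(4\beta+2)}$. Then $k=O(\log n)$ and $q_k\le2a_kn^{1/(4\beta+2)}$. If the $a_j$ are bounded, this choice gives $R_n\le Cr_n$, which completes (i). For almost every $\omega$ we have $a_j=O(j^2)$, and the same choice gives (ii).

For (iii), (5.9) gives $R_n\ge cq_k^{-2\beta}$ at $n=q_k^{4\beta}q_{k+1}^2$. So the limit inferior is at most $\beta/(2\beta+\tau)$. Conversely, let $\tau<\tau'<\infty$ and $\Lambda=n^{1/(4\beta+2\tau')}$, and take the least $k$ with $q_k\ge\Lambda$. Then $q_k\le C\Lambda^{\tau'}$, and $a_j\le C\Lambda^{\tau'-1}$ for $j\le k$. All three terms in (3.1) are therefore $O(\Lambda^{-2\beta})=O(n^{-\beta/(2\beta+\tau')})$. ∎

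### Proof of Theorem 3

*Upper bounds.* Let $D<\infty$. We first bound the oscillation of $u$ near each fixed point $p$ of $S$, and take $p$ as the origin.

Suppose that $p$ is hyperbolic. Replacing $S$ by $S^{-1}$ if necessary, we have $0<S'\le\lambda<1$ on a fixed neighborhood of $0$. With $v=u\circ S-u$,

$$u(0)-u(\theta)=\sum_{l\ge0}v(S^l\theta).$$

Put $L=\log(1/\delta)$ and $h^{2\beta+1}=\delta^2/L$. At most $CL$ points of the orbit have modulus at least $h$, and they are $(1-\lambda)h$-separated. By Lemma 2 and (5.2), they contribute at most $C\{Lh^\beta+\delta(L/h)^{1/2}\}$. Since $v(0)=0$, Lemma 2 also gives

$$|v(y)|\le C(|y|/h)(h^\beta+\delta h^{-1/2}),\qquad|y|\le h.$$

So the remaining points contribute a geometric series. The oscillation of $u$ near $p$ is therefore at most

$$CLh^\beta=C\delta_*L^{(\beta+1)/(2\beta+1)}. \tag{5.10}$$

The other fixed points are covered by the next lemma.

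**Lemma 5** If $2\le\mu_p<\infty$, then $u$ oscillates by at most $C\delta^{2\beta/(2\beta+D_p)}$ on a fixed neighborhood of $p$.

Take a point outside all these neighborhoods. It reaches the neighborhoods of both adjacent fixed points in a bounded number of forward or backward steps of $S$. By (5.2), each step changes $u$ by at most $C\delta_*$. There are finitely many fixed points, so the upper bounds in (i) and (ii) follow.

*Lower bound in* (i). No turning point is periodic. Choose a nonperiodic $\theta_0$ whose $T$-orbit avoids the turning points. In each direction of time this orbit converges to a periodic orbit. So for a small arc $J$ around $\theta_0$, the arcs $T^lJ$, $l\in\mathbb Z$, are disjoint and $d\ge c$ on their union.

A smooth map of the line is smoothly linearizable near a hyperbolic fixed point (Sternberg (1957)). Hence there are $\lambda_\pm\in(0,1)$ such that on $J$, for $l\ge0$,

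$$(T^{\pm l})'\asymp\lambda_\pm^l,\qquad|(T^{\pm l})^{(i)}|\le C\lambda_\pm^l\quad(1\le i\le\beta).$$

Keep $h$ and $L$ as in (5.10). For $j_0\le j\le\log_2(1/h)$ put $\phi_j(\theta)=\phi(2^j(\theta-\theta_0))$, where the constant $j_0$ makes the supports lie in $J$. Let $l_j^\pm$ be the largest $l$ with $2^{-j}\lambda_\pm^l\ge h$, and set

$$U=h^\beta\sum_j\ \sum_{l=-l_j^-}^{l_j^+}\phi_j\circ T^{-l}.$$

On $T^{\pm l}J$, only those $j$ with $2^{-j}\lambda_\pm^l\ge h$ contribute. So, for $1\le i\le\beta$,

$$|U^{(i)}|\le Ch^\beta\sum_j(2^{-j}\lambda_\pm^l)^{-i}\le Ch^{\beta-i}\le C.$$

In $U\circ T-U$, the inner sum telescopes to two bumps of width $O(h)$. They lie in $T^{l_j^+}J$ and $T^{-l_j^--1}J$. Each such arc is used by a bounded number of indices $j$. Hence $\|U\circ T-U\|^2\le CLh^{2\beta+1}=C\delta^2$. Lemma 3 gives $\Omega(\delta)\ge cU(\theta_0)\ge cLh^\beta$, which matches (5.10).

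*Lower bounds in* (ii) *and* (iii). Let $\mu$ be an integer with $2\le\mu\le\mu_p$. Put $e=2$ if the orbit of $p$ contains a turning point, and $e=1$ otherwise. For small $b$ let

$$\phi_b(\theta)=\phi\Big(\frac{\theta-p-2b}{b}\Big),\qquad U=b^{e\beta}\sum_{l=0}^{q-1}\phi_b\circ T^l.$$

On the support, $d\ge cb^{e-1}$ and $|U^{(i)}|\le Cb^{e\beta-i}\le Cd^{\,2\beta-i}$. Moreover,

$$\|U\circ T-U\|=b^{e\beta}\|\phi_b\circ S-\phi_b\|\le Cb^{e\beta+\mu-1/2}.$$

Choose $b^{e\beta+\mu-1/2}=\delta$. Lemma 3 gives

$$\Omega(\delta)\ge c\,\delta^{2\beta/\{2\beta+(2\mu-1)/e\}}.$$

Taking $\mu=\mu_p$ proves (ii). If $\mu_p=\infty$, every $\mu$ is allowed, which proves the first claim in (iii).

Finally, if $S$ is the identity, the same $U$ with a fixed small $b$ satisfies $U\circ T=U$. Lemma 3 with $\delta=0$ yields $f,g\in\mathcal H$ with $M=0$ and $\operatorname{osc}_If\ge c$. For this pair $\|m_\sigma\|\le2\sigma$. Rescaling it and applying Theorem 1 completes the proof. ∎

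## APPENDIX

**Proof of Lemma 1** Let $G_Q=E\widehat G_Q$. Its eigenvalues lie in $[1/B,B]$, and $|\varphi_Q|\le C\ell$. We first show that, for bounded $\psi$,

$$E\Big|\frac1n\sum_t\psi(V_t)\varepsilon_t\Big|^2\le\frac{C\|\psi\|^2}{n},\qquad E|\widehat G_Q-G_Q|^2\le\frac{C\ell^2}{n}. \tag{A.1}$$

Under **(4)**(a), consider the bilinear form $\operatorname{Cov}\{\psi_1(V_0)\varepsilon_0,\psi_2(V_k)\varepsilon_k\}$ for $k\ge B$. It is bounded by $C\|\psi_1\|_1\|\psi_2\|_1$. By Davydov's inequality (Hall and Heyde (1980), Corollary A.2), it is also bounded by $C\alpha(k)^{1-2/r}\|\psi_1\|_r\|\psi_2\|_r$. Riesz–Thorin interpolation gives the bound

$$C\alpha(k)^{(r-2)/(2r-2)}\|\psi_1\|\,\|\psi_2\|.$$

Lags $k<B$ are handled by the Cauchy–Schwarz inequality. Summing over $k$ gives the first part of (A.1). The same argument with $\varepsilon_t$ replaced by one gives the second part, since the entries of $\varphi_Q\varphi_Q^\top$ have norm $O(\ell)$.

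Under **(4)**(b), the first part follows from orthogonality. For the second, let $\psi$ be an entry of $\varphi_Q\varphi_Q^\top$ and let $\bar\psi(\theta)$ be its average over $\xi$. The terms $\psi(V_t)-\bar\psi(\Theta_t)$ are uncorrelated, with variance $O(\ell^2)$. The function $\bar\psi$ has total variation $O(\ell)$. By Koksma's inequality, its sample mean is within $C\ell n^{-1/2}$ of its integral. This proves (A.1).

The second derivatives of $m_\sigma$ are bounded uniformly in $\sigma$. So there is $\bar m=\sum_Q\varphi_Q^\top c_Q$ with $\sup|m_\sigma-\bar m|\le Cn^{-1/2}$ and $|c_Q|\le C/\ell$. Put

$$W_Q=\int W\varphi_Q,\qquad\zeta_Q=\frac1n\sum_t\varphi_Q(V_t)\varepsilon_t,\qquad\rho_Q=\frac1n\sum_t\varphi_Q(V_t)(m_\sigma-\bar m)(V_t).$$

Then $\sum_Q|W_Q|^2\le\|W\|^2$ and $\sum_Q|W_Q|\le\ell\|W\|$. We have

$$\int W(\widehat m-\bar m)=\sum_QW_Q^\top G_Q^{-1}\zeta_Q+\sum_QW_Q^\top\big[(H_Q-G_Q^{-1})\zeta_Q+H_Q\rho_Q-c_Q1\{H_Q=0\}\big].$$

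By (A.1), the first sum has mean absolute value at most $Cn^{-1/2}\|W\|$.

If $H_Q=0$, then $|\widehat G_Q-G_Q|\ge1/(2B)$. Hence $|H_Q-G_Q^{-1}|\le C|\widehat G_Q-G_Q|$ in all cases, and $P(H_Q=0)\le C\ell^2/n$. Also $E|\zeta_Q|^2\le C/n$ and $E|\rho_Q|\le Cn^{-1/2}/\ell$. Each bracket therefore has mean norm at most

$$C(\ell/n+n^{-1/2}/\ell)\le Cn^{-1/2}/\ell.$$

Summing over $Q$ and adding the error of $\bar m$ proves the lemma. ∎

**Proof of Lemma 2** Let $P$ be the Taylor polynomial of $F$ of degree $\beta-1$ at a point of $J$. Then $b^i|(F-P)^{(i)}|\le Hb^\beta$ on $J$. Equivalence of norms on polynomials gives $b^i\sup_J|P^{(i)}|\le Cb^{-1/2}\|P\|_{L^2(J')}$. The triangle inequality finishes the proof. ∎

**Proof of Lemma 3** The function $U+U\circ\iota_1$ is invariant under $\iota_1$ and vanishes near the critical points of $x$. It therefore equals $f\circ x$ for a smooth $f$ supported inside $I$. Likewise $-U-U\circ\iota_2=g\circ z$. By induction on $j$,

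$$\Big(\frac1{x'}\frac{d}{d\theta}\Big)^jU=\sum_{i=1}^jp_{ij}\,(x')^{i-2j}U^{(i)}$$

with bounded smooth $p_{ij}$. Positive curvature gives $|x'|\ge cd$. So the derivatives of $f$ up to order $\beta$ are bounded by a constant, and the same holds for $g$. Finally, $M\circ\iota_1=U-U\circ T$ and $\operatorname{osc}_If\ge\max U$. Dividing $f$ and $g$ by a large constant proves the lemma. ∎

**Proof of Lemma 4** We construct nested closed intervals $J_i$ of length $64^{-i}$, starting from any $J_1$. Divide $J_i$ into 64 equal closed parts. At most 12 of the $q_j$ lie in $[64^{i-1},64^i)$. For each of them, the set $\{y\in J_i:|q_jy|_{\mathbb T}<\kappa\}$ lies in two open intervals of length at most $64^{-i-1}$, and so meets at most four parts. Some part meets none of these sets, and we take it as $J_{i+1}$.

The common point $y$ of the $J_i$ satisfies $|q_jy|_{\mathbb T}\ge\kappa$ for all $j$. Hence

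$$\kappa\le q_j|y+l\omega|_{\mathbb T}+|l|/q_{j+1}.$$

The lemma follows with $\theta_0=y/2$. ∎

**Proof of Lemma 5** Write $\mu=\mu_p$. If the orbit of $p$ contains a turning point, (5.2) allows us to assume that $p$ is that point. Take $p=0$ and consider the side $\theta>0$; the other side is treated in the same way. Replacing $S$ by $S^{-1}$ if necessary,

$$S\theta=\theta-c_0\theta^\mu+O(\theta^{\mu+1}),\qquad c_0>0.$$

Choose a coordinate $y$ and a function $F$ as follows.

- If $p$ is not a turning point, let $y=\theta$, $F(y)=u(\theta)$ and $e=1$.
- If the tangent at $p$ is vertical, let $y=|x(\theta)-x(0)|$, $F(y)=u(\theta)$ and $e=2$.
- If it is horizontal, let $y=|z(\theta)-z(0)|$, $F(y)=w(\theta)$ and $e=2$.

In each case $y\asymp\theta^e$ and $D_p=(2\mu-1)/e$. The function $F$ has bounded derivatives up to order $\beta$ on a small fixed interval $[0,y_0]$. Let $\Delta$ be its oscillation there. By (5.2) it suffices to bound $\Delta$. Lemma 2, applied to $F-F(0)$, gives

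$$\sup_{[0,\rho]}|F^{(i)}|\le C\rho^{-i}(\Delta+\rho^\beta),\qquad1\le i\le\beta,\quad\rho\le y_0. \tag{A.2}$$

Let $\widetilde S$ be $S$ in the coordinate $y$, and put $h=\delta^{2/(2\beta+D_p)}$. Fix $h<\rho\le y_0$ and write $s=\rho^{1/e}$. Let $N$ be the first index with $\widetilde S^N\rho\le\max(\rho/2,h)$. Each of these $N$ steps moves $\theta$ by at least $cs^\mu$, so $N\le Cs^{1-\mu}$.

On bounded intervals, the rescaled map $t\mapsto S(st)/s$ differs from the identity by $O(s^{\mu-1})$ in $C^\beta$. Its first $N$ iterates therefore have first derivatives between $c$ and $C$. Their derivatives up to order $\beta$ are also bounded. This follows by induction on the order, since each step multiplies the highest derivative by $1+O(s^{\mu-1})$ and adds $O(s^{\mu-1})$. Consequently, on $[\rho/2,\rho]$ and for $l\le N$,

$$c\rho\le\widetilde S^l\le\rho,\qquad(\widetilde S^l)'\ge c,\qquad|(\widetilde S^l)^{(i)}|\le C\rho^{1-i}\quad(1\le i\le\beta). \tag{A.3}$$

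Put

$$\Phi=F\circ\widetilde S^N-F=\sum_{l<N}(F\circ\widetilde S-F)\circ\widetilde S^l.$$

We have $dy/d\theta\le Cs^{e-1}$ for $y\le\rho$. So (5.2), (A.2) and (A.3) give, on $[\rho/2,\rho]$,

$$\|\Phi\|_{L^2(dy)}\le CN\delta s^{(e-1)/2}\le C\delta\rho^{(1-D_p)/2},\qquad|\Phi^{(\beta)}|\le C(1+\Delta\rho^{-\beta}).$$

Let $0<\eta<1/2$, and apply Lemma 2 on $[\rho-b,\rho]$ with $b=\eta h(h/\rho)^{1/4}$. Since $D_p\ge3/2$ and $\delta h^{-D_p/2}=h^\beta$,

$$|F(\widetilde S^N\rho)-F(\rho)|\le C(h/\rho)^{1/8}\big(\eta^\beta\Delta+\eta^{-1/2}h^\beta\big). \tag{A.4}$$

Start from any point of $(h,y_0]$ and repeat this move until the point falls in $[0,h]$. Every move but the last at least halves $\rho$, so the factors $(h/\rho)^{1/8}$ have a bounded sum. The final point lies in $[\widetilde Sh,h]$, an interval of length at most $Ch^{3/2}$. By (A.2), $F$ varies by at most $Ch^{1/2}(\Delta+h^\beta)$ there. Thus

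$$\sup_{[h,y_0]}|F-F(h)|\le C(\eta^\beta+h^{1/2})\Delta+C\eta^{-1/2}h^\beta.$$

Lemma 2 with $J=[0,2h]$ and $J'=[h,2h]$ extends this bound to $[0,y_0]$, with a larger $C$ that does not depend on $\eta$. For a small fixed $\eta$ and all small $\delta$, the term in $\Delta$ can be absorbed on the left. Hence $\Delta\le Ch^\beta=C\delta^{2\beta/(2\beta+D_p)}$. ∎
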